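\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\title{An elementary proof of nonexistence in the optimal $p$-compliance problem without connectedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bulanyi showed that, for $p>N-1$, the penalized and the constrained optimal $p$-compliance problems in $\mathbb{R}^N$ have no solution once disconnected competitors are allowed. We give a short proof of both results under the same hypotheses. It rests on contracting a cube linearly onto a segment, and uses neither capacity nor duality.
\end{abstract}

\section{Introduction}

Fix $N\geq 2$, $p\in(N-1,+\infty)$ and a nonempty bounded open set $\Omega\subset\mathbb{R}^N$. With a prime denoting the conjugate exponent, we consider a source term $f\in L^{q_0}(\Omega)$, where
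\begin{equation}\label{q0}
q_0=\Bigl(\frac{Np}{N-p}\Bigr)'\ \text{ if } p<N,\qquad q_0>1\ \text{ if } p=N,\qquad q_0=1\ \text{ if } p>N.
\end{equation}
Given a closed set $\Sigma\subsetneq\overline\Omega$, write $u_\Sigma$ for the unique minimizer of
\[
E(u)=\frac1p\int_\Omega|\nabla u|^p\,dx-\int_\Omega fu\,dx
\]
in $W^{1,p}_0(\Omega\setminus\Sigma)$. Its Euler--Lagrange equation is
\begin{equation}\label{EL}
\int_\Omega|\nabla u_\Sigma|^{p-2}\nabla u_\Sigma\cdot\nabla\varphi\,dx=\int_\Omega f\varphi\,dx\qquad\forall\varphi\in W^{1,p}_0(\Omega\setminus\Sigma).
\end{equation}
The $p$-compliance of $\Sigma$ is the number $C_{f,\Omega}(\Sigma)=-E(u_\Sigma)$. Taking $\varphi=u_\Sigma$ in \eqref{EL} gives
\begin{equation}\label{comp}
p'\,C_{f,\Omega}(\Sigma)=\int_\Omega|\nabla u_\Sigma|^p\,dx=\int_\Omega fu_\Sigma\,dx .
\end{equation}
The optimal $p$-compliance problem has a penalized and a constrained version.

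\begin{problem}\label{P1}
For $\lambda>0$, minimize $\mathcal F_{\lambda,f,\Omega}(\Sigma)=C_{f,\Omega}(\Sigma)+\lambda\mathcal H^1(\Sigma)$ over the closed connected sets $\Sigma\subsetneq\overline\Omega$.
\end{problem}

\begin{problem}\label{P2}
For $L>0$, minimize $C_{f,\Omega}(\Sigma)$ over the closed connected sets $\Sigma\subset\overline\Omega$ with $0<\mathcal H^1(\Sigma)\leq L$.
\end{problem}

Both problems have solutions; see \cite{BS,Nayam,CLLS,BL,Breg} for existence, asymptotics and regularity. For $N=p=2$, Chambolle, Lamboley, Lemenant and Stepanov \cite[Remark 2.7]{CLLS} observed that existence in Problem~\ref{P1} is lost without connectedness, since a short but well spread set can have small compliance. The general statements below are due to Bulanyi \cite[Theorems 1.3 and 1.4]{B}, and we know of no proof of them other than the one given there.

That proof places a short segment in each cube of a fine grid. It passes to the dual formulation of the compliance, and builds an admissible vector field by solving an auxiliary variational problem in each cube. The field is estimated through a capacitary Poincar\'e inequality for quasicontinuous functions, together with lower bounds for the capacity of a segment in the three cases $p<N$, $p=N$ and $p>N$. A stability estimate for the $p$-Laplace equation then extends the result from $L^{p'}$ to $L^{q_0}$.

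We keep from \cite{B} the grid of segments, the idea of approximating $f$, and the observation that the compliance of a set of finite length cannot vanish (Lemma~\ref{positive}). We also add up Poincar\'e inequalities over the cubes, as is customary for perforated domains; see \cite{RT}, and \cite[Lemma 2.5]{BBP} for a recent capacitary version. The simplification has two sources. First, a crude Poincar\'e constant is enough, and Lemma~\ref{poincare} obtains one for all $p>N-1$ by a linear change of variables. This adapts the classical proof of Morrey's inequality \cite[Theorem 9.12]{Brezis}, in which a cube is contracted to a point. Contracting it to a segment instead turns the singularity $t^{-N/p}$ of that proof into $t^{-(N-1)/p}$, which is integrable exactly when $p>N-1$. Second, we split $f$ directly in \eqref{comp}. This makes the dual problem, the auxiliary problems and the stability estimate unnecessary.

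The results to be proved are the following.

\begin{theorem}\label{T1}
Let $N\geq2$ and $p\in(N-1,+\infty)$, let $\Omega\subset\mathbb{R}^N$ be nonempty, open and bounded, and let $f\in L^{q_0}(\Omega)\setminus\{0\}$, with $q_0$ as in \eqref{q0}. For every $\lambda>0$, the infimum of $\mathcal F_{\lambda,f,\Omega}$ over all closed sets $\Sigma\subsetneq\overline\Omega$ is zero and is not attained.
\end{theorem}

\begin{theorem}\label{T2}
Let $N$, $p$, $\Omega$ and $f$ be as in Theorem~\ref{T1}. For every $L>0$, the infimum of $C_{f,\Omega}$ over all closed sets $\Sigma\subset\overline\Omega$ with $0<\mathcal H^1(\Sigma)\leq L$ is zero and is not attained.
\end{theorem}

\section{Preliminaries}

For an open set $U$, the space $W^{1,p}_0(U)$ is the closure in $W^{1,p}(U)$ of the space $C_0^\infty(U)$ of smooth compactly supported functions. Its elements are extended by zero outside $U$. We abbreviate $\|\cdot\|_{L^r(\Omega)}$ to $\|\cdot\|_r$ and write $\mathcal H^1$ for the one-dimensional Hausdorff measure. Since $N\geq2$, a subset of $\overline\Omega$ with finite $\mathcal H^1$-measure is Lebesgue negligible, and in particular it is a proper subset.

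The hypothesis \eqref{q0} enters only through the Sobolev inequality: there is $S=S(N,p,q_0,\Omega)$ such that
\begin{equation}\label{sobolev}
\|u\|_{q_0'}\leq S\|\nabla u\|_p\qquad\forall u\in W^{1,p}_0(\Omega).
\end{equation}
For $p\neq N$ this is \cite[Theorem 7.10]{GT}. For $p=N$, apply that theorem with an exponent slightly below $N$ and use H\"older's inequality.

\section{Proofs of Theorem~\ref{T1} and Theorem~\ref{T2}}

We begin with a Poincar\'e inequality on one cube and with the positivity of the compliance.

\begin{lemma}\label{poincare}
Let $p>N-1$, $\delta>0$, $a\in(0,1]$ and $Q=[0,\delta]^N$. If $u\in C^1(\mathbb{R}^N)$ vanishes on the segment $[0,a\delta]\times\{0\}^{N-1}$, then
\[
\|u\|_{L^p(Q)}\leq K\,\delta\,a^{-1/p}\,\|\nabla u\|_{L^p(Q)},\qquad\text{where } K=\frac{p\sqrt N}{p-N+1}.
\]
\end{lemma}

\begin{proof}
For $t\in[0,1]$, consider the diagonal linear map
\[
T_tx=\bigl((a+(1-a)t)\,x_1,\ tx_2,\ \dots,\ tx_N\bigr).
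\]
It sends $Q$ into $Q$, and $\det T_t\geq a\,t^{N-1}$. For $t>0$, the change of variables $y=T_tx$ therefore gives
\[
\|(\nabla u)\circ T_t\|_{L^p(Q)}\leq (a\,t^{N-1})^{-1/p}\,\|\nabla u\|_{L^p(Q)}.
\]
For $x\in Q$, the path $t\mapsto T_tx$ goes from $(ax_1,0,\dots,0)$, where $u$ vanishes, to $x$, with constant speed $|x-T_0x|\leq\sqrt N\delta$. Hence
\[
|u(x)|\leq\sqrt N\delta\int_0^1|\nabla u(T_tx)|\,dt .
\]
Taking $L^p(Q)$ norms and using Minkowski's integral inequality, we find
\[
\|u\|_{L^p(Q)}\leq\sqrt N\,\delta\,a^{-1/p}\,\|\nabla u\|_{L^p(Q)}\int_0^1t^{-(N-1)/p}\,dt .
\]
As $p>N-1$, the last integral equals $p/(p-N+1)$.
\end{proof}

\begin{lemma}\label{positive}
If $f\neq0$ and $\Sigma\subset\overline\Omega$ is closed with $\mathcal H^1(\Sigma)<+\infty$, then $C_{f,\Omega}(\Sigma)>0$.
\end{lemma}

\begin{proof}
Otherwise $\nabla u_\Sigma=0$ by \eqref{comp}, and \eqref{EL} shows that $f=0$ a.e.\ in the open set $\Omega\setminus\Sigma$. Since $\Sigma$ is Lebesgue negligible, this contradicts $f\neq0$.
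\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Fix a number $s$ with $N-1<s<p$, and a positive integer $R$ with $\Omega\subset[-R,R]^N$.

\smallskip\noindent\textit{Step 1. The competitors.}
For $n\geq1$, divide $[-R,R]^N$ into $(2Rn)^N$ cubes $\xi+[0,1/n]^N$. In each of them take the segment $\xi+[0,n^{-1-s}]\times\{0\}^{N-1}$, and let $\Sigma_n$ be the intersection of $\overline\Omega$ with the union of these segments. This set is closed and, because $s>N-1$,
\begin{equation}\label{length}
\mathcal H^1(\Sigma_n)\leq(2R)^N\,n^{N-1-s}\longrightarrow0 .
\end{equation}
A function $u\in C_0^\infty(\Omega\setminus\Sigma_n)$ vanishes on $\Sigma_n$ and outside $\Omega$, hence on the whole of every segment. Apply Lemma~\ref{poincare} in each cube, with $\delta=1/n$ and $a=n^{-s}$, and sum the $p$-th powers. This gives
\begin{equation}\label{global}
\|u\|_p\leq K\,n^{s/p-1}\,\|\nabla u\|_p .
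\end{equation}
By density, \eqref{global} holds for all $u\in W^{1,p}_0(\Omega\setminus\Sigma_n)$, and in particular for $u_n:=u_{\Sigma_n}$.

\smallskip\noindent\textit{Step 2. Their compliance.}
Let $g\in L^\infty(\Omega)$. By \eqref{comp}, H\"older's inequality, \eqref{global} and \eqref{sobolev},
\[
\|\nabla u_n\|_p^p=\int_\Omega gu_n\,dx+\int_\Omega(f-g)u_n\,dx
\leq\Bigl(K\,n^{s/p-1}\|g\|_{p'}+S\|f-g\|_{q_0}\Bigr)\|\nabla u_n\|_p .
\]
Because $s<p$, it follows that $\limsup_{n}\|\nabla u_n\|_p^{p-1}\leq S\|f-g\|_{q_0}$. Bounded functions are dense in $L^{q_0}(\Omega)$, so this upper limit is zero, that is,
\begin{equation}\label{small}
C_{f,\Omega}(\Sigma_n)=\frac1{p'}\|\nabla u_n\|_p^p\longrightarrow0 .
\end{equation}

\smallskip\noindent\textit{Step 3. Conclusion.}
By \eqref{length} and \eqref{small}, $\mathcal F_{\lambda,f,\Omega}(\Sigma_n)\to0$. On the other hand, $\mathcal F_{\lambda,f,\Omega}(\Sigma)>0$ for every closed $\Sigma\subsetneq\overline\Omega$: either $\mathcal H^1(\Sigma)=+\infty$, or Lemma~\ref{positive} applies. The infimum is thus zero and is not attained.
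\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Take the same sets $\Sigma_n$. For large $n$, the open set $\Omega$ contains a whole cube of the grid, so $\mathcal H^1(\Sigma_n)>0$, while $\mathcal H^1(\Sigma_n)\leq L$ by \eqref{length}. These sets are therefore admissible, and the infimum is zero by \eqref{small}. By Lemma~\ref{positive}, no admissible set attains it.
\end{proof}

\end{document}
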